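\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\itemname}[1]{\textnormal{[#1]}}
\newcommand{\hd}{\hat d}
\newcommand{\hphi}{\hat\phi}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\hF}{\widehat F}
\newcommand{\hT}{\widehat T}

\begin{document}

\title{Disjoint Forests without Branch Bounds:\\ Merging What Might Collide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Mossel and Roch showed how to recover the long and shallow edges of an
arbitrary phylogeny from distances that are accurate to within $\tau$ up to a radius $M$.
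The trees of their forest may overlap, and they asked whether this can be avoided.
We determine when it can. On $n$ leaves, the largest depth to which a disjoint forest can be
guaranteed is $\min\{M/2,\ M-2\tau\log_2 n\}$, up to an additive $O(\tau)$.
Our algorithm keeps the guarantees of the earlier one under the same hypotheses,
and lowers the running time from $O(n^4)$ to $O(n^2)$.
\end{abstract}

\section{Introduction}

The ancestry of a group of species is described by a \emph{phylogeny}, a weighted tree whose leaves
are the species. Distance methods infer this tree from estimates of the path lengths between leaves.
When the estimates come from molecular sequences, short distances are known fairly well and long
ones hardly at all. Erd\H{o}s et al.~\cite{ESSW99} showed that the short distances are enough to
recover the whole tree if its branches are neither too short nor too long.

Daskalakis, Mossel and Roch~\cite{DMR11} removed both restrictions by asking for less than the whole
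tree. Their algorithm returns a forest in which short edges may be contracted and deep edges may be
missing. However, the trees of this forest need not be disjoint: a branch of the phylogeny can belong
to several of them. Such a forest cannot be read as a collection of separate pieces of the true history.
The overlaps are shown in~\cite{DMR11} to be short and deep, and the paper ends by asking whether
they can be eliminated.

In this paper we answer that question. The answer depends on the number of leaves, a parameter that
plays no role in the guarantee of~\cite{DMR11}. If the radius of accuracy exceeds about $4\log_2 n$
times the error of the estimates, overlaps can be eliminated at no cost in depth or resolution.
If it is less than about $2\log_2 n$ times the error, no algorithm can eliminate them. In between, the
attainable depth varies linearly. Section~\ref{sec:main} gives the precise statements.

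\subsection{What should a reconstructed forest look like?}

We work in the model of~\cite{DMR11}, which we now recall.

\paragraph{The input.}
A phylogeny $T$ is a tree with positive edge lengths, a set $L$ of $n$ labeled leaves, and no vertex of
degree two. We regard its edges as line segments. For points $x,y$ of $T$, we write $[x,y]$ for the path
between them and $d(x,y)$ for its length.

\begin{definition}[Distorted Metric~\cite{KZZ03,Mos07,DMR11}]
Let $\tau,M>0$. A symmetric function $\hd$ from pairs of distinct leaves to $(0,+\infty]$ is a
\emph{$(\tau,M)$-distortion} of $d$ if
\[
\min\{d(x,y),\hd(x,y)\}<M+\tau\quad\Longrightarrow\quad |d(x,y)-\hd(x,y)|<\tau .
\]
\end{definition}
Appendix~\ref{app:logdet} recalls how such estimates are obtained from sequences.

\paragraph{Contraction and pruning.}
The \emph{hull} $\hull{A}$ of a set $A\subseteq L$ is the union of the paths between its members.
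Suppressing the vertices of degree two in $\hull{A}$ gives the \emph{restriction} $T|_A$. Each edge
of $T|_A$ is thus a path in $T$, whose length it inherits. The \emph{chord depth} of an edge of $T$ is the
length of the shortest leaf-to-leaf path containing it. Deleting the edges of chord depth at least $\mu$
partitions the leaves, and the restrictions of $T$ to the parts form the \emph{pruned forest} $F_\mu(T)$.
Contracting its edges of length at most $\eps$ gives $F_{\eps,\mu}(T)$.

The output of an algorithm is a \emph{forest} $\hF$: a partition of $L$ into \emph{blocks}, together with
an unweighted tree $\hT_A$ with leaf set $A$ for each block $A$.

\begin{definition}[Refinement]\label{def:refinement}
The forest $\hF$ is a \emph{refinement} of $F_{\eps,\mu}(T)$ if:
\begin{enumerate}
\item the leaves of each component of $F_\mu(T)$ lie in a single block;
\item each $\hT_A$ is obtained from $T|_A$ by contracting internal edges of length at most $\eps$.
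\end{enumerate}
\end{definition}
The word is used without a formal definition in~\cite{DMR11}. Definition~\ref{def:refinement} is the
property established there (Propositions~1 and~8). A refinement has no false split, and it represents
every edge of $T$ of length greater than $\eps$ and chord depth less than $\mu$.

\paragraph{Disjointness.}
The \emph{vertex depth} of a vertex of $T$ is its distance to the nearest leaf.

\begin{definition}[Exact and Approximate Disjointness]
Two trees $\hT_A,\hT_B$ of $\hF$ \emph{meet} if $\hull{A}\cap\hull{B}\neq\emptyset$. They \emph{share}
the vertices and edges of $T$ contained in this intersection. The forest is \emph{disjoint} if no two of
its trees meet. It is \emph{$(\beta,h)$-path-disjoint}~\cite{DMR11} if all shared edges have length at
most $\beta$ and all shared vertices have vertex depth at least $h/2$.
\end{definition}

\subsection{Main result and corollaries}\label{sec:main}

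\paragraph{Main result.}
The parameters $\tau$, $M$ and $m$ are known to the algorithm and may depend on $n$. The main theorem
of~\cite{DMR11} states that, if
\begin{equation}\label{eq:standing}
3\tau<m<\tfrac12(M-3\tau),
\end{equation}
then a $(2\tau,m-3\tau)$-path-disjoint refinement of $F_{4\tau,m-\tau}(T)$ can be computed from any
$(\tau,M)$-distortion. The running time obtained there is $O(n^4)$. We strengthen this as follows.

\begin{theorem}[Main Result]\label{thm:main}
Assume~\eqref{eq:standing}. There is a deterministic algorithm $\acal$, running in time $O(n^2)$, which
for every phylogeny $T$ on $n$ leaves and every $(\tau,M)$-distortion of its metric returns a forest
$\hF$ with the following properties.
\begin{enumerate}
\item \itemname{Depth Guarantee} $\hF$ is a refinement of $F_{4\tau,m-\tau}(T)$.
\item \itemname{Exact Disjointness} $\hF$ is disjoint whenever
\begin{equation}\label{eq:exact}
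M\ \ge\ m+2\tau\log_2 n+12\tau .
\end{equation}
\item \itemname{Localized Overlaps} Whether or not~\eqref{eq:exact} holds, $\hF$ is
$(2\tau,m-3\tau)$-path-disjoint. Moreover, two of its trees can meet only if their leaves lie in a common
component of $F_{M+2\tau}(T)$ with more than $2^{(M-m)/(2\tau)-6}$ leaves.
\end{enumerate}
\end{theorem}
Running times are for the real RAM with the floor function. Without the floor function the bound is
$O(n^2\log n)$. Note that if $M\ge 4\tau\log_2 n+21\tau$, then~\eqref{eq:exact} follows
from~\eqref{eq:standing}. In that range, disjointness comes with no change to the parameters of~\cite{DMR11}.

\paragraph{Shorter overlaps.}
When~\eqref{eq:exact} fails, the bound $2\tau$ on the length of shared edges can still be lowered.

\begin{theorem}[Shorter Overlaps]\label{thm:beta}
Assume~\eqref{eq:standing}, let $0<\beta\le2\tau$, and suppose that
\[
M\ \ge\ m+(2\tau-\beta)\log_2 n+14\tau .
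\]
Then a variant of $\acal$ returns, in time $O(n^2)$, a refinement of $F_{4\tau,m-\tau}(T)$ in which every
shared edge has length less than $\beta$.
\end{theorem}
For this variant we make no claim about the depth of shared vertices.

\paragraph{Lower bound.}
The conditions in both theorems are necessary, up to the additive multiples of $\tau$. In particular, the
coefficient of $\log_2 n$ is exact.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge6$, $m>9\tau$ and $0\le\beta<2\tau$. Suppose that
\[
M<2m-11\tau\qquad\text{or}\qquad M<m+(2\tau-\beta)\log_2 n-6\tau .
\]
Then no algorithm, whatever its running time, returns for all $T$ on $n$ leaves and all
$(\tau,M)$-distortions a refinement of $F_{4\tau,m-\tau}(T)$ whose shared edges all have length at most $\beta$.
\end{theorem}
The first alternative is essentially the counter-example of~\cite[Section~4]{DMR11}. The second is new.
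It shows that, for fixed $\tau$, $M$ and $m>9\tau$, the overlap bound $2\tau$ cannot be replaced by any
smaller number valid for all $n$. With $\beta=0$, it rules out even edge-disjoint forests.
Substituting $\mu=m-\tau$ in Theorems~\ref{thm:main} and~\ref{thm:lower} gives the following.

\begin{corollary}[Optimal Depth]\label{cor:depth}
Let $n\ge6$, $\mu>8\tau$ and $D=\min\{M/2,\ M-2\tau\log_2 n\}$. A disjoint refinement of
$F_{4\tau,\mu}(T)$ can be guaranteed if $\mu\le D-13\tau$, and cannot be guaranteed if $\mu>D+5\tau$.
\end{corollary}

\paragraph{Sequence data.}
Estimates computed from sequences are more accurate at distance $m$ than at distance $M$, and the
algorithm can exploit this. See Appendix~\ref{app:logdet} for the model and the proof.

\begin{corollary}[Sequence Length]\label{cor:sequence}
Let $0<\eps\le1$ and $\mu\ge1$. There is a constant $C$, depending only on the number of states, such that
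\[
k\ \ge\ C\left(\eps^{-2}e^{4\mu}\ln n+e^{2\mu}\ln^3 n\right)
\]
samples of a Markov model on $T$ suffice to compute a disjoint refinement of $F_{\eps,\mu}(T)$ with
probability $1-1/\mathrm{poly}(n)$.
\end{corollary}
The first term is what the analysis of~\cite{DMR11} needs for an approximately disjoint forest. It dominates
the second as soon as $\mu\ge\ln\ln n$.

\subsection{Related work}

Mossel~\cite{Mos07} introduced the reconstruction of forests from distorted metrics. He obtains an
edge-disjoint forest for binary trees whose edges are all longer than twice the error. Daskalakis et
al.~\cite{DHJ06} gave an $O(n^4)$ algorithm that returns an edge-disjoint forest and does not need to be told
bounds on the edge lengths. As explained in~\cite{DMR11}, it has no depth guarantee when short edges are
present. Mihaescu, Hill and Rao~\cite{MHR08} also return an edge-disjoint forest, using estimated ancestral
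sequences in the two-state symmetric model. They guarantee full recovery when all edge lengths lie in a
suitable interval.

Gronau, Moran and Snir~\cite{GMS12} allow arbitrarily short edges and contract those that cannot be
resolved. Their algorithm takes quadratic time and returns a single tree, with a guarantee that depends on the
depth of the whole phylogeny. The method of~\cite{DMR11} was extended to circular networks by Roch and
Wang~\cite{RW17}. As far as we know, Theorem~1 of~\cite{DMR11} has remained the best guarantee for distorted
metrics that covers short and deep edges together, and its disjointness question has remained open.

\subsection{Discussion of the results}

Table~\ref{tab:comparison} compares the guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Short edges & Deep edges & No shared edges & Time\\
\hline\hline
\cite{Mos07} & & $\checkmark$ & $\checkmark$ & polynomial\\ \hline
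\cite{DHJ06} & & $\checkmark$ & $\checkmark$ & $O(n^4)$\\ \hline
\cite{GMS12} & $\checkmark$ & & (one tree) & $O(n^2)$\\ \hline
\cite{DMR11} & $\checkmark$ & $\checkmark$ & & $O(n^4)$\\ \hline
Theorem~\ref{thm:main} & $\checkmark$ & $\checkmark$ & $\checkmark$ under~\eqref{eq:exact} & $O(n^2)$\\ \hline
\end{tabular}
\caption{Guarantees of distance-based methods.}\label{tab:comparison}
\end{table}

Our initial clustering, and the test that finds edges as gaps among estimated projections onto a path, are
taken from~\cite{DMR11}. Merging clusters that share edges goes back to~\cite{Mos07}, and the word
``collision'' is borrowed from~\cite{DMR11b}. Two ingredients are new.

\begin{itemize}
\item \emph{Control of repeated merging.} In~\cite{Mos07} overlaps are detected exactly, and merging two
overlapping trees creates no new overlap. With short edges we must merge trees that only \emph{might} meet.
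The path added between them may run into a third tree, so merges cascade into deeper parts of $T$. We show
that the depth grows by at most $2\tau$ for each doubling of the number of leaves. The induction
resembles the one in Gromov's tree approximation lemma~\cite{Gro87}. The lower bound is an input that forces
such a cascade.

\item \emph{Reconstruction beyond half the radius.} A merged block can have chord depth close to $M$. The
method of~\cite{DMR11} reaches only $M/2$, so applying it to the merged blocks would require
$M\gtrsim 2m+4\tau\log_2 n$. We show that merging adds only short edges, so that all long edges still lie on
paths of length less than $m+\tau$. We then locate every leaf of the block relative to such a path by following the
history of the merges. This gives the optimal condition, and it takes linear time per path.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:analysis} proves that it is correct.
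Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. The running time is bounded in
Section~\ref{sec:implementation}. Appendix~\ref{app:logdet} treats sequence data.

\section{Algorithm}\label{sec:algorithm}

The algorithm has a \emph{slack} parameter $\gamma\in[0,2\tau]$. For Theorem~\ref{thm:main} we take
$\gamma=2\tau$, and for Theorem~\ref{thm:beta} we take $\gamma=2\tau-\beta$. We set $\hd(x,x)=0$, and call a
pair $xy$ \emph{reliable} if $\hd(x,y)<M+\tau$. All other entries of $\hd$ are replaced by $M+\tau$ at the
outset. Here is an outline.

\begin{itemize}
\item \textbf{Pre-Processing.} Cluster the leaves at threshold $m$.
\item \textbf{Merging.} Merge blocks that collide, then undo the merges in blocks that have become too deep.
\item \textbf{Main Loop.} For each final block $A$ with $|A|\ge3$, let $\hT_A$ be the star on $A$. For each
primary link $uv$ of $A$, run \textsc{Locator} and then \textsc{Splitter}.
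\item \textbf{Output.} Return the trees $\hT_A$. A block with one or two leaves has only one possible tree.
\end{itemize}

\paragraph{Pre-processing: Clusters and links.}
Form the graph on $L$ whose edges are the pairs with $\hd(x,y)<m$. Its components are the \emph{clusters}.
Choose a spanning tree of each cluster, and call the edges of these trees \emph{primary links}. More links will
be added below. At any time, the \emph{blocks} are the components of the graph of links. We order the links by
time of creation, the primary links coming first in any order. The \emph{path} of a link $xy$ is $[x,y]$.

\paragraph{Merging: Collisions.}
For two links $aa'$ and $bb'$, the \emph{cross pairs} are $ab$, $ab'$, $a'b$ and $a'b'$.

\begin{definition}[Collision]
Two links $aa'$ and $bb'$ with no common end \emph{collide} if:
\begin{enumerate}
\item[(C1)] the four cross pairs are reliable;
\item[(C2)] both $\hd(a,b)+\hd(a',b')$ and $\hd(a,b')+\hd(a',b)$ are less than $\hd(a,a')+\hd(b,b')+4\tau$;
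\item[(C3)] some cross pair has $\hd$-value less than $\frac12\bigl(\hd(a,a')+\hd(b,b')\bigr)+\gamma$.
\end{enumerate}
\end{definition}
For $\gamma=2\tau$, condition (C3) follows from (C2).

As long as two links in different blocks collide, do the following. Name their ends $a,a'$ and $b,b'$ so that
$ab$ is a cross pair of least $\hd$-value. Add $ab$ as a \emph{secondary link}, which merges the two blocks. Call
$aa'$ and $bb'$ its \emph{parents}, and record $ab'$ and $a'b$ as its \emph{spare pairs}. All links and spare
pairs are reliable, and the links always form a forest.

When this loop ends, call a block \emph{heavy} if it has a link with $\hd$-value at least $M-14\tau$. In each
heavy block, delete all secondary links and their spare pairs, so that the block falls apart into its clusters.
The blocks we then have are the \emph{final blocks}.

\paragraph{Building the trees I: Locating the leaves.}
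Fix a final block $A$ and a primary link $uv$ of $A$. The \emph{projection} $\pi(w)$ of a leaf $w$ is the point
of $[u,v]$ closest to $w$. Its position is measured by
\[
\phi(w)=\tfrac12\bigl(d(u,w)-d(v,w)\bigr)=d(u,\pi(w))-\tfrac12 d(u,v).
\]
The first subroutine estimates $\phi$ on all of $A$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\textbf{Algorithm} \textsc{Locator}\\
\textit{Input:} Final block $A$; primary link $uv$ of $A$.\quad
\textit{Output:} Values $\hphi(w)$, $w\in A$.
\begin{itemize}
\item \textbf{Near Leaves.} Call $w\in A$ \emph{near} if $uw$ and $vw$ are both reliable, and \emph{far}
otherwise. For near $w$, set $\hphi(w)=\frac12(\hd(u,w)-\hd(v,w))$.
\item \textbf{Arcs.} For each link or spare pair of $A$, and each ordering $(x,y)$ of its ends, draw an arc
$x\to y$ if $x$ is far and
\begin{equation}\label{eq:arc}
\hd(x,y)<\min\{\hd(y,u),\hd(y,v)\}+\tfrac12(M-3\tau).
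\end{equation}
\item \textbf{Far Leaves.} For each far $x$, find a near leaf $w$ reachable from $x$ along arcs, and set
$\hphi(x)=\hphi(w)$.
\end{itemize}
\end{minipage}}
\end{center}

\paragraph{Building the trees II: Splitting vertices.}
A \emph{gap} in a set $G$ of leaves is a partition into nonempty sets $G^-,G^+$ with
$\min_{G^+}\hphi-\max_{G^-}\hphi\ge2\tau$. The second subroutine turns gaps into edges.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\textbf{Algorithm} \textsc{Splitter}\\
\textit{Input:} Current tree $\hT_A$; link $uv$; values $\hphi$.\quad
\textit{Output:} Updated tree $\hT_A$.
\begin{itemize}
\item \textbf{Groups.} For each internal vertex $z$ on the path from $u$ to $v$ in $\hT_A$, let $G_z$ be the set
of leaves in the subtrees that hang off this path at $z$. If no $G_z$ has a gap, stop.
\item \textbf{New Edge.} Choose $z$ and a gap $(G^-,G^+)$ of $G_z$. Replace $z$ by two adjacent vertices $z^-$ and
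$z^+$. Give $z^-$ the edge leading to $u$ and the subtrees with leaves in $G^-$. Give $z^+$ the edge leading to $v$
and the subtrees with leaves in $G^+$. Return to the previous step.
\end{itemize}
\end{minipage}}
\end{center}
Propositions~\ref{prop:locator} and~\ref{prop:splitter} show that these steps are well defined.

\section{Analysis of the Algorithm}\label{sec:analysis}

In this section~\eqref{eq:standing} is in force and $\gamma\in[0,2\tau]$ is arbitrary unless specified. After
the truncation at $M+\tau$, the input has three properties:
\begin{enumerate}
\item[(D1)] if $xy$ is reliable, then $|d(x,y)-\hd(x,y)|<\tau$;
\item[(D2)] if $d(x,y)\le M$, then $xy$ is reliable;
\item[(D3)] $\hd(x,y)<d(x,y)+\tau$ for all pairs.
\end{enumerate}
The first two follow from the definition of a distortion. For an unreliable pair, (D2) gives $d(x,y)>M$, which
proves (D3).

We also use two consequences of the triangle inequality. If $[a,a']$ and $[b,b']$ have a common point, then
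\begin{equation}\label{eq:meet}
d(a,b)+d(a',b')\le d(a,a')+d(b,b'),
\end{equation}
and the same holds with $b$ and $b'$ exchanged. If the two paths have a common edge of length $\lambda$, and $a,b$
are on the same side of it, then
\begin{equation}\label{eq:share}
d(a,b)+d(a',b')\le d(a,a')+d(b,b')-2\lambda .
\end{equation}

\subsection{Merging: How deep a block can become}

\begin{proposition}[Clusters]\label{prop:clusters}
Leaves in different clusters are at distance greater than $m-\tau$. The leaves of each component of
$F_{m-\tau}(T)$ lie in one cluster.
\end{proposition}
\begin{proof}
The first claim follows from (D3). Let $x,y$ be distinct leaves in the same component of $F_{m-\tau}(T)$. The
successive edges of $[x,y]$ lie on leaf-to-leaf paths $P_1,\dots,P_r$ of length less than $m-\tau$. The two ends
of each $P_i$ are in one cluster. The paths $P_i$ and $P_{i+1}$ have a common vertex, and each has an end within
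$(m-\tau)/2$ of it, so their ends are all in one cluster. Since $x$ is an end of $P_1$ and $y$ is an end of $P_r$,
the claim follows.
\end{proof}

\begin{proposition}[Logarithmic Growth]\label{prop:growth}
Throughout the merging loop, every link $xy$ of a block $A$ satisfies
\[
\hd(x,y)<m+\gamma\log_2(|A|/2).
\]
\end{proposition}
\begin{proof}
This is true at the start, since a block with a link has at least two leaves. Suppose that a new link $ab$ merges
$A$ and $B$. The bound persists for the old links. For the new one, (C3) and the bounds for its parents give
\[
\hd(a,b)<m+\frac\gamma2\log_2\frac{|A|}2+\frac\gamma2\log_2\frac{|B|}2+\gamma
= m+\gamma\log_2\sqrt{|A||B|}\le m+\gamma\log_2\frac{|A|+|B|}2 .
\]
\end{proof}

\subsection{Witnesses: Covering a block by its links}

A link can have length close to $M$. We show that nevertheless every point in the hull of a final block is within
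$M/2$ of both ends of some link through it. Set
\[
\rho=\tfrac12(M-7\tau).
\]

\begin{proposition}[Distance to a Parent]\label{prop:parent}
Let $ab$ be a secondary link of a final block, with parents $aa'$ and $bb'$. Then $d(a,[b,b'])<\rho$ and
$d(b,[a,a'])<\rho$.
\end{proposition}
\begin{proof}
Since the link was not deleted, its block is not heavy, and $\hd(a,a')<M-14\tau$. Using (D1), then the minimality of
$\hd(a,b)$, and then (C2),
\begin{align*}
2\,d(a,[b,b'])&=d(a,b)+d(a,b')-d(b,b')\\
&<\hd(a,b)+\hd(a,b')-\hd(b,b')+3\tau\\
&\le\hd(a',b)+\hd(a,b')-\hd(b,b')+3\tau\\
&<\hd(a,a')+7\tau\ <\ 2\rho .
\end{align*}
The second inequality of the statement is symmetric.
\end{proof}

\begin{proposition}[Witness Links]\label{prop:witness}
Let $A$ be a final block with $|A|\ge2$.
\begin{enumerate}
\item \itemname{Balance} Each point $z\in\hull{A}$ lies on the path of a link of $A$ whose ends are both at distance
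less than $M/2$ from $z$.
\item \itemname{Long Edges Are Primary} Each edge of $T|_A$ of length at least $4\tau$ lies on the path of a primary
link of $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
The links of $A$ connect $A$, so their paths cover $\hull{A}$. Given $z\in\hull{A}$, let $ab$ be the earliest link of
$A$ with $z\in[a,b]$.

If $ab$ is primary, then $d(a,b)<m+\tau<M/2$ and Part~1 holds. Otherwise its parents $aa'$ and $bb'$ are earlier links
of $A$, so $z$ is on neither of their paths. Let $q$ be the point of $[b,b']$ closest to $a$. Then
$[a,b]=[a,q]\cup[q,b]$ and $[q,b]\subseteq[b,b']$. Hence $z\in[a,q]$, and $d(a,z)<\rho<M/2$ by
Proposition~\ref{prop:parent}. The same argument applies to $d(b,z)$.

For Part~2, let $e$ be an edge of $T|_A$ of length $\lambda\ge4\tau$, and take $z$ in its interior. A path between
leaves of $A$ contains $z$ exactly when it contains $e$. If $ab$ were secondary, $e$ would therefore separate
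$\{a,a'\}$ from $\{b,b'\}$. By (D1) and (C2) we would get
\[
2\lambda\le d(a,b)+d(a',b')-d(a,a')-d(b,b')<4\tau+4\tau ,
\]
a contradiction.
\end{proof}

\subsection{Disjointness: Trees that meet have colliding links}

\begin{proposition}[Meeting Trees]\label{prop:meeting}
Let $A\ne B$ be final blocks and let $z\in\hull{A}\cap\hull{B}$. There are links $aa'$ of $A$ and $bb'$ of $B$ whose
paths contain $z$ and which satisfy (C1) and (C2). If they also satisfy (C3), then $A$ and $B$ are clusters of the
same heavy block.
\end{proposition}
\begin{proof}
A leaf belongs to the hull of no block but its own, so $|A|,|B|\ge2$. Take the links given by
Proposition~\ref{prop:witness}, Part~1. Each cross pair is at distance less than $M$, so (C1) follows from (D2). Then
(C2) follows from~\eqref{eq:meet} and (D1).

If (C3) holds too, the links collide, so they were in the same block when the merging loop ended. They are now in
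different blocks, which is possible only if that block was heavy.
\end{proof}

The next statement is Proposition~9 of~\cite{DMR11}. We include its short proof.

\begin{proposition}[Overlap of Clusters]\label{prop:overlap}
Let $A\neq B$ be clusters. Every vertex in $\hull{A}\cap\hull{B}$ has vertex depth at least $(m-3\tau)/2$, and every
edge of $T$ in $\hull{A}\cap\hull{B}$ has length less than $2\tau$.
\end{proposition}
\begin{proof}
Let $z$ be a shared vertex and $w$ a leaf, say $w\notin A$. The vertex $z$ is on the path of a primary link of $A$, so
it is within $(m+\tau)/2$ of some $a\in A$. By Proposition~\ref{prop:clusters},
\[
d(w,z)\ge d(w,a)-d(a,z)>(m-\tau)-\tfrac12(m+\tau)=\tfrac12(m-3\tau).
\]
A shared edge of length $\lambda$ lies on the paths of primary links $aa'$ of $A$ and $bb'$ of $B$.
So~\eqref{eq:share} gives $2\lambda<2(m+\tau)-2(m-\tau)=4\tau$.
\end{proof}

\subsection{Reconstruction: Finding the long edges of a block}

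Fix a final block $A$ with $|A|\ge3$.

\begin{proposition}[Correctness of \textsc{Locator}]\label{prop:locator}
Let $uv$ be a primary link of $A$.
\begin{enumerate}
\item \itemname{Arcs Are Safe} If $x\to y$ is an arc, then $\pi(x)=\pi(y)$.
\item \itemname{Arcs Suffice} From every leaf of $A$, a near leaf can be reached along arcs.
\end{enumerate}
Consequently, $|\hphi(w)-\phi(w)|<\tau$ for all $w\in A$.
\end{proposition}
\begin{proof}
For Part~1, it is enough to show that $[x,y]$ and $[u,v]$ are disjoint. Suppose they are not. We apply~\eqref{eq:meet},
then (D1) to the reliable pairs $xy$ and $uv$ and (D3) to the pair $yu$, and finally~\eqref{eq:arc}
and~\eqref{eq:standing}:
\[
d(x,v)\le d(x,y)+d(u,v)-d(y,u)<\hd(x,y)-\hd(y,u)+m+3\tau<\tfrac12(M-3\tau)+m+3\tau<M .
\]
Likewise $d(x,u)<M$. By (D2), $x$ is near, whereas arcs start only at far leaves.

For Part~2, let $S$ be the set of leaves of $A$ from which no near leaf can be reached, and suppose $S\ne\emptyset$.
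Every leaf in $S$ is far, and no arc leaves $S$. Since $u$ is near and the links connect $A$, some link has exactly one
end in $S$. Let $ab$ be the earliest such link, with $a\in S$ and $b\notin S$.

If $ab$ is primary, then $\hd(a,b)<m<\frac12(M-3\tau)$. So $a\to b$ is an arc leaving $S$, a contradiction.

Suppose $ab$ is secondary, with parents $aa'$ and $bb'$. The link $bb'$ is earlier than $ab$, so $b'\notin S$. Both $ab$
and $ab'$ are candidates for arcs, the latter as a spare pair. We show that one of them satisfies~\eqref{eq:arc}, which
is again a contradiction.

Let $q$ be the point of $[b,b']$ closest to $a$, so that $d(a,q)<\rho$ by Proposition~\ref{prop:parent}. If $q$ were on
$[u,v]$, then $d(a,u)$ and $d(a,v)$ would be less than $\rho+m+\tau<M$, and $a$ would be near. Hence $[u,v]$ lies in one
component of $T\setminus\{q\}$. The leaves $b$ and $b'$ lie in different components of $T\setminus\{q\}$, so we can
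choose $y\in\{b,b'\}$ outside the one containing $[u,v]$. For each $w\in\{u,v\}$ we have $q\in[y,w]$, and so
\[
d(a,y)\le d(a,q)+d(q,y)<\rho+d(y,w).
\]
If $yw$ is reliable, this gives
\[
\hd(a,y)<\hd(y,w)+\rho+2\tau=\hd(y,w)+\tfrac12(M-3\tau).
\]
If $yw$ is not reliable, then $\hd(a,y)<M+\tau=\hd(y,w)$. Thus~\eqref{eq:arc} holds for $(a,y)$, and Part~2 is proved.

The error bound holds for near leaves by (D1). It extends to far leaves because $\phi$ is constant along arcs.
\end{proof}

\begin{proposition}[Correctness of the Main Loop]\label{prop:splitter}
At every step, $\hT_A$ is obtained from $T|_A$ by contracting internal edges. At the end of the Main Loop, every contracted
edge has length less than $4\tau$.
\end{proposition}
\begin{proof}
The first claim holds for the star. Assume it holds at some step in the processing of $uv$, and let $z$ be an internal
vertex on the path from $u$ to $v$ in $\hT_A$. The subtree of $T|_A$ contracted to $z$ meets $[u,v]$ in a subpath $I_z$,
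possibly a single vertex. The group $G_z$ consists of the leaves of $A$ that project into $I_z$, and the leaves of each
subtree hanging at $z$ all have the same projection.

Let $(G^-,G^+)$ be a gap of $G_z$. By Proposition~\ref{prop:locator}, $\max_{G^-}\phi<\min_{G^+}\phi$. So each hanging subtree
has all of its leaves on one side of the gap. Moreover, some edge $f$ of $T|_A$ in $I_z$ separates the projections of $G^-$
from those of $G^+$, with $G^-$ on the side of $u$. The step performed by \textsc{Splitter} is exactly that of undoing the
contraction of $f$. This proves the first claim.

Now let $e$ be an internal edge of $T|_A$ of length at least $4\tau$. By Proposition~\ref{prop:witness}, it lies on $[u,v]$
for a primary link $uv$ of $A$. Suppose $e$ is still contracted when \textsc{Splitter} stops on $uv$, say $e\subseteq I_z$.
Both ends of $e$ have degree at least three in $T|_A$, so both are projections of leaves in $G_z$. Thus $e$ divides $G_z$ into
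two nonempty sets whose $\phi$-values are at least $4\tau$ apart. Their $\hphi$-values are more than $2\tau$ apart, so $G_z$
has a gap, a contradiction. Later steps never contract an edge.
\end{proof}

\subsection{Proof of Main Theorem}

\paragraph{Proof of Theorem~\ref{thm:main}:}
Every final block is a union of clusters. Hence Part~1 follows from Propositions~\ref{prop:clusters}
and~\ref{prop:splitter}. This holds for every value of $\gamma$.

Take $\gamma=2\tau$, and suppose that two trees of $\hF$ meet. Since (C2) implies (C3), Proposition~\ref{prop:meeting} shows
that their blocks are clusters of one heavy block $H$. Proposition~\ref{prop:overlap} then gives $(2\tau,m-3\tau)$-path-disjointness.
The links that connected $H$ are reliable, so their paths have length less than $M+2\tau$. Therefore $H$ lies in one component
of $F_{M+2\tau}(T)$. By Proposition~\ref{prop:growth},
\[
M-14\tau<m+2\tau\log_2(|H|/2),\qquad\text{that is,}\qquad |H|>2^{(M-m)/(2\tau)-6}.
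\]
This proves Part~3. Under~\eqref{eq:exact} the last bound would give $|H|>n$, which proves Part~2. The running time is
established in Section~\ref{sec:implementation}. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:beta}:}
Take $\gamma=2\tau-\beta$. The output is a refinement, as above, and by Proposition~\ref{prop:growth} no block is heavy. Suppose
two trees share an edge of length at least $\beta$. Apply Proposition~\ref{prop:meeting} to an interior point of this edge. The paths
of both links contain the edge, so~\eqref{eq:share} and (D1) give, for a suitable naming of the ends,
\[
\hd(a,b)+\hd(a',b')<\hd(a,a')+\hd(b,b')+4\tau-2\beta .
\]
This implies (C3). Hence there is a heavy block, a contradiction. \hfill$\blacksquare$

\section{Tightness of the Result}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. In each of its two cases we construct a single input $\hd$. Call $T$ \emph{consistent} if $\hd$ is a
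$(\tau,M)$-distortion of its metric. Call a forest \emph{valid} if, for every consistent $T$, it is a refinement of
$F_{4\tau,m-\tau}(T)$ with no shared edge longer than $\beta$. We show that no forest is valid. Below, $\eta>0$ is sufficiently small in terms
of the other parameters.

\paragraph{The case $M<2m-11\tau$.}
We adapt the example of~\cite{DMR11}. Join two vertices $p$ and $q$ by an edge of length $4\tau+\eta$. Attach leaves $y$ and $z$ to $q$ by edges of
length $(M+\tau)/2$. Attach a leaf $x$ to $p$ by an edge of length $(M+\tau)/2+4\tau+\eta$, and attach $n-3$ further leaves to $p$ by edges of length
$\eta$. The leaves $x,y,z$ are at distance at least $M+\tau$ from each other. They are all at the same distance
$(M+\tau)/2+4\tau+2\eta<m-\tau$ from the remaining leaves.

Let $\hd=+\infty$ on the pairs within $\{x,y,z\}$, and $\hd=d$ elsewhere. A valid forest has a single block, and its tree has the split separating
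$\{y,z\}$ from the other leaves. Exchanging the labels $x$ and $y$ gives a consistent tree without this split.

\paragraph{The case $M<m+(2\tau-\beta)\log_2 n-6\tau$: Reference tree.}
Let
\[
K=\lfloor\log_2(n-2)\rfloor\ge2,\qquad g=2\tau-\beta-3\eta>0 .
\]
Start from a complete rooted binary tree with $2^K$ leaves. Its internal vertices have levels $1,\dots,K$, the root having level $K$. Choose the
edge lengths so that each vertex of level $j$ is at distance
\[
\tfrac12\bigl(m-\tau-\eta+(j-1)g\bigr)
\]
from the leaves below it. Pick one vertex of level~1, and shorten the edges to its two children by $\eta$. To the first child attach a set $X$ of
$n-2^K\ge2$ new leaves, and to the second a set $Y$ of two new leaves, all by edges of length $\eta$. The resulting tree $T_*$ has $n$ leaves. Here and
below, the root is suppressed if it has degree two when the tree is viewed as a phylogeny.

Let $d_*$ be the metric of $T_*$, and define the input by $\hd=d_*+\tau-\eta$ on distinct leaves. Then $T_*$ is consistent, and so is every tree whose
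metric $d$ satisfies
\begin{equation}\label{eq:window}
d_*\le d\le d_*+2\tau-2\eta
\end{equation}
on the leaves. Suppose that $\hF$ is a valid forest.

\paragraph{All leaves must be merged.}
We show by induction on the level that the leaves below any internal vertex of $T_*$ lie in one block of $\hF$. At level~1 this holds because their
$d_*$-distances are less than $m-\tau$.

Let $z$ have level at least~2, with children $z_0,z_1$, and let $z_{i0},z_{i1}$ be the children of $z_i$. We modify $T_*$ in two steps.
\begin{enumerate}
\item Delete $z_0$ and $z_1$, and join the four vertices $z_{ij}$ directly to $z$, preserving their distances to $z$. This adds $g$ to the distance of each
pair of leaves whose lowest common ancestor was $z_0$ or $z_1$. It changes no other distance between leaves.
\item Join a new vertex $z'$ to $z$ by an edge of length $\beta+\eta$. Move the edges leading to $z_{01}$ and $z_{11}$ from $z$ to $z'$. This adds either $0$ or
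$\beta+\eta$ to each distance between leaves.
\end{enumerate}
Since $g+\beta+\eta=2\tau-2\eta$, the new tree satisfies~\eqref{eq:window} and is consistent. In it, the edge $zz'$ lies on the paths from leaves below $z_{00}$ to
leaves below $z_{01}$. It also lies on the paths from leaves below $z_{10}$ to leaves below $z_{11}$. By induction, the leaves below $z_0$ in $T_*$ are in one
block, and so are those below $z_1$. If these blocks were different, their trees would share an edge longer than $\beta$. So they coincide, and the induction is
complete. In particular, $\hF$ has the single block $L$.

\paragraph{The merged tree cannot be resolved.}
The edges of $T_*$ above $X$ and above $Y$ have length $(m-\tau-3\eta)/2$, which exceeds $4\tau$ because $m>9\tau$. So the tree of $\hF$ has a split that
separates $X$ from $Y$. This is the only use we make of the requirement to recover long edges. The split must be present in $T_*$, so it is either
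$X\,|\,L\setminus X$ or $Y\,|\,L\setminus Y$.

Let $L_0$ and $L_1$ be the sets of leaves below the two children of the root, with $X\cup Y\subseteq L_0$. For $x\in L_0$ and $y\in L_1$,
\[
\hd(x,y)=m-2\eta+(K-1)g .
\]
We have $2^{K+1}\ge n-1\ge n/\sqrt2$, so $K-1\ge\log_2 n-\frac52$. As $\eta\to0$, the displayed value therefore tends to a limit which is at least
\[
m+(2\tau-\beta)\log_2 n-5\tau>M+\tau .
\]
Hence $\hd>M+\tau$ on $L_0\times L_1$ for small $\eta$.

Form a tree $T_X$ from disjoint copies of $T_*|_{L_0}$ and $T_*|_{L_1}$ by adding an edge of length $M+\tau$. This edge joins the midpoint of the pendant edge of a
leaf in $X$ to the midpoint of any edge of $T_*|_{L_1}$. Within $L_0$ and within $L_1$, the metric of $T_X$ is $d_*$. Between them, both the metric and $\hd$ exceed
$M+\tau$. So $T_X$ is consistent, but $X\,|\,L\setminus X$ is not one of its splits. In the same way we obtain a consistent tree $T_Y$ without the split
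$Y\,|\,L\setminus Y$. Thus $\hF$ is not valid, and Theorem~\ref{thm:lower} is proved. \hfill$\blacksquare$

\paragraph{Randomized algorithms.}
For $\beta=0$, five trees are enough in the second case. Give the new edges $zz'$ length $\eta/(2K)$. Carry out the modification simultaneously at all vertices of even
level, or at all vertices of odd level at least~3. Every distance grows by at most $g+\eta=2\tau-2\eta$, so both trees are consistent. The proof shows that every forest
fails for one of these two trees or for one of $T_*,T_X,T_Y$. Any randomized algorithm therefore fails with probability at least $1/5$ on one of them.

\paragraph{The contraction threshold.}
For completeness we recall why $4\tau$ cannot be lowered either. Compare a quartet with pendant edges of length $\ell$ and internal edge of length $\lambda<4\tau$ to a star
with four edges of length $\ell+\lambda/4$. Their metrics differ by $\lambda/2$ on each pair, so the average of the two is a distortion of both. An algorithm that reports no
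false split cannot report the internal edge.

\section{Implementation}\label{sec:implementation}

The clusters and primary links are found by graph search in time $O(n^2)$.

For the merging loop, keep the links in a list, appending new links at the end. There are never more than $n-1$ of them. Scan the list and compare each link with all earlier
ones, merging if they collide and are currently in different blocks. Conditions (C1)--(C3) do not change over time and blocks only grow, so no pair needs to be examined twice.
Each comparison takes constant time, and each merge takes time $O(n)$ to relabel the leaves. The loop therefore takes time $O(n^2)$, as does the removal of links in heavy blocks.

A final block $A$ has fewer than $3|A|$ links and spare pairs. One call to \textsc{Locator} thus takes time $O(|A|)$, using a single search from the near leaves along reversed
arcs. There are fewer than $|A|$ calls.

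Each round of \textsc{Splitter} either adds an internal edge to $\hT_A$ or ends the processing of a link. So there are fewer than $2|A|$ rounds for the block in total. The groups are
computed, and the tree is updated, in time $O(|A|)$ per round. To test a group of size $s\ge2$ for a gap, we use the maximum-gap method of Gonzalez~\cite{Gon75}. If the values are not all
equal, divide their range into $s$ equal buckets and store the minimum and maximum of each bucket. The largest difference between consecutive values exceeds the width of a bucket, so it
occurs between two successive nonempty buckets. It is therefore found in time $O(s)$. This is the only use of the floor function, and sorting can replace it at the cost of a factor
$\log n$.

The Main Loop takes time $O(|A|^2)$ on the block $A$. The total time is $O(n^2)$, which is linear in the size of the input matrix.

\section{Concluding remarks}

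Whenever $\acal$ is run with $\gamma=2\tau$ and finds no heavy block, Proposition~\ref{prop:meeting} certifies that its output is disjoint. It may do so even when~\eqref{eq:exact} fails.

Two questions are left open. The bounds in Corollary~\ref{cor:depth} differ by $18\tau$, and we do not know the exact additive constant. Also, Theorem~\ref{thm:lower} concerns algorithms that are
given only a distorted metric. It does not show that the term $e^{2\mu}\ln^3 n$ in Corollary~\ref{cor:sequence} is needed by methods with access to the sequences.

\appendix

\section{Disjoint Forests from the Log-Det Estimator}\label{app:logdet}

In a Markov model on a tree, a state from a fixed finite alphabet is drawn at a root from a distribution with full support. It is then passed along each edge through a stochastic matrix of positive
determinant. We observe $k$ independent samples of the states at the leaves. Let $J(x,y)$ be the matrix of the joint distribution of the states at leaves $x$ and $y$, and let $\widehat J(x,y)$ be its
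empirical version. The function $d=-\ln\det J$ is an additive metric on the tree~\cite{Ste94}. As in~\cite{DMR11}, we take $T$ to be the phylogeny with this metric. We estimate $d$ by
$\hd=-\ln\det\widehat J$, with $\hd=+\infty$ if the determinant is not positive.

\begin{lemma}[Log-Det Distortion; Lemma~1 of~\cite{DMR11}]\label{lem:logdet}
For a fixed alphabet, there is a constant $\Lambda>0$ such that $\hd$ is a $(\tau,M)$-distortion of $d$ with probability $1-1/\mathrm{poly}(n)$ whenever
\[
k\ \ge\ \Lambda\,(1-e^{-\tau})^{-2}\,e^{2M+4\tau}\ln n .
\]
\end{lemma}

\paragraph{Proof of Corollary~\ref{cor:sequence}:}
Set
\[
\tau=\frac\eps4,\qquad m=\mu+\tau,\qquad M=2m+14\tau,\qquad \sigma=\min\Bigl\{\tau,\frac1{2\log_2 n}\Bigr\}.
\]
Then~\eqref{eq:standing} holds. We apply Lemma~\ref{lem:logdet} twice. With probability $1-1/\mathrm{poly}(n)$, the estimate $\hd$ is both a $(\tau,M)$-distortion and a $(\sigma,m+1)$-distortion. The first requires
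$O(\eps^{-2}e^{4\mu}\ln n)$ samples. The second requires $O((\eps^{-2}+\ln^2 n)e^{2\mu}\ln n)$ samples. Both are covered by the hypothesis on $k$.

On this event, run the algorithm with slack $\gamma=2\sigma$. By Propositions~\ref{prop:clusters} and~\ref{prop:splitter}, the output is a refinement of $F_{\eps,\mu}(T)$. By Proposition~\ref{prop:growth}, every link has
$\hd$-value less than $m+1\le M-14\tau$. So no block is heavy, and the length of every link is estimated with error less than $\sigma$.

Suppose that two trees meet, and let $aa'$ and $bb'$ be the links given by Proposition~\ref{prop:meeting}. By~\eqref{eq:meet}, some cross pair $xy$ satisfies
\[
d(x,y)\le\tfrac12\bigl(d(a,a')+d(b,b')\bigr)<\tfrac12\bigl(\hd(a,a')+\hd(b,b')\bigr)+\sigma<m+1+\sigma .
\]
Hence $\hd(x,y)<d(x,y)+\sigma$, and (C3) holds with $\gamma=2\sigma$. Proposition~\ref{prop:meeting} then yields a heavy block, a contradiction. \hfill$\blacksquare$

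\end{document}
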